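# GENERIC SOLVABILITY AND WELL-POSEDNESS FOR MULTILEVEL EQUILIBRIA WITH NONISOLATED ACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchical equilibrium problems with equilibrium constraints. Finitely many players choose actions from compact metric spaces on successive levels, simultaneously on each level, and a solution is a subgame-perfect equilibrium in mixed strategies. Such a problem can be unsolvable even with two levels and continuous payoffs. Assume that on every level at least two action sets have no isolated points. We prove that, for a residual set of continuous payoffs in the uniform norm, the problem is solvable and the outcomes of approximate solutions of perturbed problems approach the set of outcomes of its solutions. The number of levels may be infinite. If it is finite, the solvable problems contain an open dense set. Generic solvability is also proved for finitely many levels with connected action sets, and for two levels when each leader's action set is finite or has no isolated points. No public randomization is added to the model.

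*Mathematics Subject Classification*: 49K40, 90C31, 91A25, 91A65.

*Key words and phrases*: Well-posedness under perturbations, Equilibrium constraints, Multi-leader-follower games, Subgame-perfect equilibrium, Baire category.

## 1. INTRODUCTION

Well-posedness under perturbations, introduced by Zolezzi [20], asks that a problem be solvable and that approximate solutions of nearby problems be close to its solutions. Anh, Khanh, Van and Yao [2] gave sufficient conditions for this property for vector quasiequilibrium problems and for equilibrium problems with equilibrium constraints. Their theorems assume solvability. In the bilevel case they also use strict feasibility and convexity to make the lower-level solution map lower semicontinuous. Part of their motivation is that typical optimization problems are well-posed, see e.g. [15]; generic results for two-level supinf problems are given in [10].It is natural to ask whether a typical equilibrium problem with equilibrium constraints is solvable and well-posed without these assumptions. We study this question in the hierarchical setting, where the parameter of the lower level is the decision taken on the upper level.

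Here solvability is the main difficulty. With one player on each level, solutions always exist [12]. With several leaders, pure solutions need not exist [18]. Harris, Reny and Robson [13] showed that mixed strategies do not help: there is a two-level problem with compact action sets and continuous payoffs that has no subgame-perfect equilibrium.

The general existence theorems therefore modify or restrict the model. They convexify the continuation payoffs [19], add a public random signal [13], or assume atomless chance moves [4, 14]. Cheap talk plays a similar role in signaling games [17]. Otherwise one obtains approximate equilibria [7]. Fort's theorem [9], the usual source of generic stability, does not apply, because the solution map can have empty and nonclosed values. To our knowledge, it was not known whether the example of [13] is exceptional.

We show that it is. Suppose that on every level two players have action sets without isolated points. Then a generic problem is solvable and well-posed under perturbations, for finitely or infinitely many levels (Theorem 4.1). With finitely many levels, the unsolvable problems are nowhere dense and the solution map is generically Hausdorff continuous. With infinitely many levels, the unsolvable problems can be dense. For finitely many levels we also prove generic solvability under weaker assumptions (Theorem 5.1). These cover all connected action sets, as well as the action sets of the example in [13]. Throughout, genericity refers to the uniform norm on continuous payoffs, and strategies are mixed.

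The proof perturbs the payoffs so that the players themselves generate a noise that smooths the lower-level value. The noise must remain in equilibrium under all further small perturbations, including discontinuous ones, and after every history at once. We borrow three ideas: jointly controlled lotteries [3], auxiliary zero-sum games that force uniform play [1, 8], and the use of several equilibria of a later level as punishments [6].

Section 2 sets up the problem. Section 3 constructs the lottery. Sections 4 and 5 contain the two theorems and examples.

We use the maximum norm $|\cdot|$ on $R^N$ and the supremum norm $\|\cdot\|$ for functions. A scalar added to a vector is added to each coordinate. $\Delta_J$ is the probability simplex in $R^J$. For a compact metric space $X$, $P(X)$ is the space of Borel probability measures with the Kantorovich metric. A set is *$\rho$-dense* if every point is within distance $\rho$ of one of its points. If a compact $F$ is $\rho$-dense in $X$, then so is $P(F)$ in $P(X)$. An *usco* is an upper semicontinuous multimap with nonempty compact values.

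The following standard facts will be used.

(a) A convex-valued usco of a nonempty compact convex subset of a locally convex space into itself has a fixed point [11]. Hence games with compact convex strategy sets and continuous multi-affine payoffs have equilibria.

(b) An usco from a metric space into a Polish space has a Borel selector. So does a Borel subset of a product of Polish spaces with nonempty compact sections [16].

(c) We also use the Kuratowski-Ulam theorem and the Banach-Mazur criterion [16]. The latter says that a set is residual if, when two players alternately choose decreasing nonempty open sets, the second can force the intersection to lie in that set.

## 2. MULTILEVEL EQUILIBRIUM PROBLEMS

Let $X=X_1\times\dots\times X_N$ be a product of compact metric spaces and let $f:X\to R^N$ be bounded and Borel. For $\sigma\in\prod P(X_i)$, let $f(\sigma)$ be the integral of $f$ against the product measure. We call $\sigma$ an *$\varepsilon$-equilibrium* of $f$ if
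$$f_i(\sigma_i',\sigma_{-i})\le f_i(\sigma)+\varepsilon\quad\text{for all } i \text{ and } \sigma'_i\in P(X_i).$$
It is an *equilibrium in* $D=\prod D_i$ if $\sigma\in D$ and this holds with $\varepsilon=0$ for all $\sigma_i'\in D_i$.

Now consider levels $t=1,\dots,T$, where $T\le\infty$. On level $t$, player $i$ has a nonempty compact metric action set $X^t_i$, which is a singleton if he does not move there. Put
$$X^t=\prod_iX_i^t,\qquad H=\prod_tX^t,\qquad \mathcal U=C(H,R^N).$$
Elements of $\mathcal U$ are called *problems*. A *history at level $t$* is a point $h\in X^1\times\dots\times X^{t-1}$.

A *profile* $s$ assigns to each history, in a Borel way, an element $s(h)\in\prod_iP(X^t_i)$. Its *outcome* is the induced element of $P(H)$. For bounded Borel $f:H\to R^N$, let $f^s(h)$ be the expected payoff when $s$ is followed after $h$. At the empty history this is the *value* of $s$.

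**Definition 2.1.** A profile $s$ is an *$\varepsilon$-solution* of $f$ if, for every history $h$, $s(h)$ is an $\varepsilon$-equilibrium of $x\mapsto f^s(h,x)$. A *solution* is a $0$-solution. $S(u)$ denotes the set of outcomes of solutions of $u\in\mathcal U$.

By the one-deviation principle, the solutions of $u$ are its subgame-perfect equilibria. Every $u$ has $\varepsilon$-solutions for all $\varepsilon>0$. To see this, approximate $u$ by a function that depends only on the cells of finite partitions of finitely many action sets, and solve the resulting finite game.

**Definition 2.2.** A sequence $\{s_n\}$ is *asymptotically solving* for $u$ if $s_n$ is an $\varepsilon_n$-solution of $u_n\in\mathcal U$, where $u_n\to u$ and $\varepsilon_n\to0$. The problem $u$ is *well-posed under perturbations* if $S(u)\ne\emptyset$ and, for every such sequence, the distance from the outcome of $s_n$ to $S(u)$ tends to zero.

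This is the metric form, in the sense of [5], of [2, Definition 3.2]. Example 4.2 shows that one cannot generically require limit points to lie in $S(u)$.

Our main assumption on a level is the following.

**(A)** At least two of its action sets have no isolated points.

Condition (A) does not imply solvability, as the following adaptation of the example in [13] shows.

**Example 2.1.** Players 1 and 2 choose $a,b\in[-1,1]$. Then players 3 and 4 choose $c,d\in[-1,1]$. Let
$$u_1=|a|(1-b^2)-ab-a^2+cd-1,\quad u_2=b^2+bc+c/3,\quad u_3=ac,\quad u_4=ad.$$
Suppose there is a solution. If $a\ne0$, then $c=d=\operatorname{sign}a$. Hence the value of player 1 is nonnegative.

If this value is positive, then $a\neq0$ almost surely. The payoff of player 2 is then strictly convex, so $b=\pm1$. Consequently $\mathbb Eb\ne0$ and $a=-\mathbb Eb/2$. But then $b=\operatorname{sign}a$, a contradiction.

If the value is zero, deviations to small $a\ne0$ show that $b=\pm1$ with equal probabilities. Thus $a=0$ and $cd=1$ almost surely. By independence, $c$ is a constant $\pm1$ after each of the two values of $b$. Player 2 gets $7/3$ or $-1/3$ from $b=1$, and $1/3$ or $5/3$ from $b=-1$. He is not indifferent, again a contradiction.

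A solution must solve the subproblem after every history. We therefore need a property stronger than residuality.

**Definition 2.3.** A $G_\delta$ subset $\mathcal G$ of a Banach space $\mathcal V$ is *ample* if, for every compact metric space $W$, the maps with values in $\mathcal G$ are dense in $C(W,\mathcal V)$.

These maps form a $G_\delta$ set, so countable intersections of ample sets are ample. If $\mathcal G$ is ample and $X$ is compact metric, then $\{v\in C(X,\mathcal V):v(X)\subseteq\mathcal G\}$ is ample, because $C(W,C(X,\mathcal V))=C(W\times X,\mathcal V)$.

## 3. SELF-ENFORCING LOTTERIES

In this section $X=\prod X_i$ is one level, and $X_1$, $X_2$ have no isolated points. In the lemma below, the $z_j$ will be values of lower-level problems, and $\omega_j$ is the probability with which we want the $j$-th of them to occur.

**Lemma 3.1.** *Let $B\ge1$ and $0<\eta\le1$. There is $\delta\in(0,\eta]$, depending only on $N,B,\eta$, with the following property.*

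*Let $W$ be compact metric, $\omega:W\times X\to\Delta_J$ be continuous, $z_j\in R^N$ with $|z_j|\le B$, $0<\lambda<1/2$ and $\rho>0$. Then there are continuous maps*
$$\alpha:W\times X\to\Delta_J,\qquad y:X\to R^N,\qquad r:W\times X\to R^N,$$
*compact convex sets $M_i\subseteq P(X_i)$ and $\rho'\in(0,1]$ such that $\alpha_j=0$ wherever $\omega_j=0$, $\|y\|\le2N\eta$, and:*

(i) *every point of $P(X_i)$ is within $\rho$ of the centre of a closed $\rho'$-ball contained in $M_i$.*

*Call a Borel map $f:X\to R^N$ $w$-admissible if $\|f\|\le B$ and*
$$|f(x)-y(x)-z_j|\le\delta\quad\text{whenever }\alpha_j(w,x)\ge1-\lambda.$$
*Every $w$-admissible $f$ satisfies:*

(ii) *$|f(\sigma)-r(w,\sigma)|\le\eta$ whenever $\sigma_1\in M_1$ or $\sigma_2\in M_2$;*

(iii) *if the sets $D_i\subseteq P(X_i)$ are convex and $\rho'$-dense, every equilibrium of $f$ in $\prod(M_i\cap D_i)$ is an equilibrium in $\prod D_i$ and a $3\eta$-equilibrium of $f$.*

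*Furthermore, suppose that $W$ is a point and $\sigma^*$ is a $\delta$-equilibrium of $\sum\omega_jz_j$ with payoff $z^*$. Then the same holds with* (i) *replaced by*

(i') *each $M_i$ contains a closed $\rho'$-ball, and $|r(\sigma)-z^*|\le(2N+1)\eta$ for $\sigma\in\prod M_i$.*

*Proof.* We prove the two versions together. Put
$$K=2B+2N+2,\qquad\kappa=\frac{\eta}{2N^2K},\qquad\beta=\frac{\eta\kappa}{64N},\qquad\delta=\frac\beta3.$$

*Step 1: the lottery.* Starting at $0$, cut the circle $R/Z$ into consecutive arcs of lengths $\omega_j(w,x)$. Let $\hat\alpha_j(w,x,\theta)$ be the proportion of the arc $[\theta,\theta+\delta/(JK)]$ that lies in the $j$-th arc. Then $\hat\alpha$ is continuous and $\int\hat\alpha\,d\theta=\omega$. For fixed $(w,x)$, it is a vertex of $\Delta_J$ outside a set of measure at most $\delta/K$. With $\lambda'=\min\{\lambda,\delta/(2B)\}$, set
$$\hat r=\sum_j\hat\alpha_jz_j,\qquad e=2\delta+(2B+2N)\min\{1,(1-\max_j\hat\alpha_j)/\lambda'\}.$$
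Thus $|\hat r|\le K$, $0\le e\le K$ and $\int e\,d\theta\le\beta$.

We shall construct $y$ and a continuous map $m:X\to R/Z$, and put
$$\alpha(w,x)=\hat\alpha(w,x,m(x)),\qquad r(w,x)=\hat r(w,x,m(x))+y(x).$$
Distinguishing whether $\max_j\alpha_j\ge1-\lambda'$ or not, we see that every $w$-admissible $f$ then satisfies
$$|f(x)-r(w,x)|\le e(w,x,m(x)).\tag{1}$$

*Step 2: discretization.* Take finite partitions of unity $(\varphi_a)_{a\in A_i}$ on $X_i$, indexed by points $a\in\operatorname{supp}\varphi_a$. Take also the piecewise linear partition of unity $(\chi_k)_{k\in Z_n}$ on the circle, with nodes $Z_n=\{0,1/n,\dots\}$. Choose these so fine that the values of $\hat r$ and $e$ at $(w,x,\theta_1+\theta_2)$ and at $(w,a,k_1+k_2)$ differ by at most $\beta$ whenever $x_i\in\operatorname{supp}\varphi_{a_i}$ and $\theta_i\in\operatorname{supp}\chi_{k_i}$.

For $i=1,2$ let $I_i=A_i\times Z_n$ and $\Psi_i=(\varphi_a(x_i)\chi_k(\theta_i))_{a,k}$. For $i\ge3$ let $I_i=A_i$ and $\Psi_i=(\varphi_a(x_i))_a$. Fix $w$. Let $R(p)$ and $E(p)$ be the multilinear functions of $p\in\prod R^{I_i}$ with coefficients $\hat r(w,a,k_1+k_2)$ and $e(w,a,k_1+k_2)$.

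Define linear projections $\Pi_i$ by their action on probability vectors.

- In the first version, for $i=1,2$, $\Pi_ip_i$ is the product of the $A_i$-marginal of $p_i$ and the uniform law on $Z_n$. For $i\ge3$, $\Pi_i$ is the identity.
- In the second version, $\Pi_ip_i$ is the mean of $\Psi_i$ when $x_i$ has law $\sigma_i^*$ and $\theta_i$ is independent and uniform.

For probability vectors $p_i$, write $d_i=\|p_i-\Pi_ip_i\|_1$ and $d=\sum d_i$. If $d_1=0$ or $d_2=0$, then $k_1+k_2$ is uniform and independent of $a$, so $0\le E(p)\le2\beta$. Expanding $E$ in $p_1$ and $p_2$ gives, in general,
$$E(p)\le2\beta+K\min\{d_1,d_2\},\qquad E(p)\le4\beta+Kd_1d_2.\tag{2}$$

Next, $R_i(p_i,(\Pi p)_{-i})\le R_i(\Pi p)+3\beta$. In the first version the two values of $R_i$ are equal, since a player other than $i$ already makes $k_1+k_2$ uniform. In the second version the left side is at most $z_i^*+\delta+\beta$, while $|R(\Pi p)-z^*|\le\beta$. Multilinearity now yields
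$$R_i(p)-R_i(\Pi_ip_i,p_{-i})\le3\beta+Kd_id.\tag{3}$$

*Step 3: inspections.* Player 2 will inspect player 1, and player 1 will inspect all the others. A *label* of player $i\in\{1,2\}$ consists of $\theta_i\in[0,1]$ and a vector $\tau_l\in[-1,1]^{I_l}$ for each player $l$ whom he inspects. The labels form a cube $L_i$.

Since $X_i$ has no isolated points, there are continuous maps $X_i\to L_i$ whose graphs are as dense in $X_i\times L_i$ as we wish: prescribe values at finitely many distinct points and use Tietze's theorem. Given such maps, regard the labels and the $\Psi_i$ as functions of the actions, and put $m=\theta_1+\theta_2$. Player $l$ pays his inspector
$$\eta\langle\tau_l,\Psi_l-\Pi_l\Psi_l\rangle .$$
Let $y_i$ be the net amount received by $i$. Then $\|y\|\le2N\eta$ and $\sum_iy_i=0$. Write $p_i(\sigma_i)=\int\Psi_i\,d\sigma_i$ and define
$$M_i=\{\sigma_i:\|p_i(\sigma_i)-\Pi_ip_i(\sigma_i)\|_1\le\kappa\}.$$
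By (1), with $p=p(\sigma)$,
$$|f(\sigma)-r(w,\sigma)|\le E(p)+\beta,\qquad|f(\sigma)-R(p)-y(\sigma)|\le E(p)+2\beta.\tag{4}$$
Together with (2) this proves (ii). The estimate in (i') follows from $2\beta+KN\kappa\le\eta$.

Let $\sigma_i$ and values of the vectors $\tau_l$ of player $i\in\{1,2\}$ be prescribed. Consider the law on $X_i\times L_i$ under which the $\tau_l$ have these values, $\theta_i$ is uniform, and $x_i$ is independent with law $\sigma_i$ (with law $\sigma_i^*$ in the second version). Move each point, in a Borel way, to a nearby point of the graph. This gives $\sigma_i'\in P(X_i)$. For $i\ge3$ let $\sigma_i'=\sigma_i$, respectively $\sigma_i^*$.

Put $\iota=\beta/(4K)$. By uniform continuity, we can fix the label maps, and then $\rho'$, so that the following holds for all prescribed data. Every $\sigma_i''$ within $\rho'$ of $\sigma_i'$ satisfies
$$\|p_i(\sigma_i'')-\Pi_ip_i(\sigma_i)\|_1\le\iota$$
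and gives the $\tau_l$ means within $\iota$ of the prescribed values. In the first version we also make $\sigma_i'$ lie within $\rho$ of $\sigma_i$. As $2\iota\le\kappa$, all these $\sigma''_i$ belong to $M_i$. This proves (i) and (i'). Decrease $\rho'$ so that moving one $\sigma_i$ by at most $\rho'$ changes $r(w,\sigma)$ by at most $\eta$.

*Step 4: the constraints are slack.* Let $\sigma$ be an equilibrium in $\prod(M_i\cap D_i)$ and let $p=p(\sigma)$. Prescribe $\tau_l=\operatorname{sign}(p_l-\Pi_lp_l)$, and choose $\sigma_i''\in D_i$ as in Step 3. The errors caused by $\iota$ total at most $3K\iota\le\beta$. So (4) gives
$$f_i(\sigma_i'',\sigma_{-i})\ge R_i(\Pi_ip_i,p_{-i})+\eta\sum_{l\text{ inspected by }i}d_l-E(\Pi_ip_i,p_{-i})-3\beta.$$
The left side is at most $f_i(\sigma)\le R_i(p)+y_i(\sigma)+E(p)+2\beta$. Sum over $i$, and use (2), (3), $\sum y_i=0$ and $d_1d_2\le d^2/4$. We obtain
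$$\eta d\le16N\beta+NKd^2.$$
Since $d\le N\kappa$, we have $NKd\le\eta/2$. Hence $d\le32N\beta/\eta=\kappa/2$.

Therefore a short move from $\sigma_i$ towards any point of $D_i$ stays in $M_i\cap D_i$. By linearity, $\sigma$ is an equilibrium in $\prod D_i$. Finally, any deviation is within $\rho'$ of one in $D_i$, and (ii) applies to both. So it gains at most $3\eta$. ■

## 4. WELL-POSEDNESS FOR MULTILEVEL EQUILIBRIUM PROBLEMS

In this section every level satisfies (A). We first let $T$ be finite. A *scheme* assigns to each history $h$ a product $M(h)$ of compact convex sets $M_i(h)$ of mixed actions. It takes finitely many values, each on a Borel set.

**Definition 4.1.** Let $\gamma>0$. A problem $u$ is *$\gamma$-robust* if there are a scheme $M$ and a radius $\rho\in(0,1]$ such that each $M_i(h)$ contains a closed $\rho$-ball and the following holds.

Let $f$ be Borel with $\|f-u\|\le\rho$, and let the sets $D_i(h)$ be convex and $\rho$-dense. Let $s$ be a profile such that $s(h)$ is an equilibrium of $f^s(h,\cdot)$ in $M(h)\cap D(h)$ for every $h$. Then $s(h)$ is an equilibrium in $D(h)$ for every $h$, and $s$ is a $\gamma$-solution of $f$.

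If the value of every such $s$ is within $\varepsilon$ of $z$, we say that $u$ has *target* $(z,\varepsilon)$.

The radius may be decreased. Every problem within $\rho/2$ of $u$ is $\gamma$-robust with the same scheme and radius $\rho/2$. So the $\gamma$-robust problems form an open set. A compact family of them admits a common radius and a Borel choice among finitely many schemes.

For $0\le\nu\le1$, let $L_\nu(u)$ be the set of limits of values of $\varepsilon_n$-solutions of Borel functions $f_n$, where $\varepsilon_n\to0$ and $\limsup\|f_n-u\|\le\nu$. This set is nonempty and bounded by $\|u\|+\nu$.

**Proposition 4.1.** *Let $T$ be finite and $\gamma>0$.*

(i) *The $\gamma$-robust problems form an open ample set.*

(ii) *If $z\in L_\nu(u)$ and $\varepsilon>0$, there is a $\gamma$-robust problem with target $(z,\varepsilon)$ within $\nu+\varepsilon$ of $u$.*

*Proof.* We use induction on $T$. For $T=0$, problems are vectors and both statements are clear.

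Let $T\ge1$ and $X=X^1$. Write $\mathcal U=C(X,\mathcal U')$, with sections $u_x\in\mathcal U'$. For (i), let $G:W\to\mathcal U$ be continuous and put $\nu=0$. For (ii), let $W$ be a point and $G=u$. Take $B=\|G\|+2N+4$, any $0<\eta\le\min\{1,\gamma/3\}$, and the $\delta$ of Lemma 3.1.

We first find continuous weights $\omega_j$ and $\gamma$-robust problems $g_j\in\mathcal U'$ with targets $(z_j,\delta)$, $|z_j|\le B$, such that
$$\|g_j-G(w)_x\|\le\nu+\eta\quad\text{whenever }\omega_j(w,x)>0.\tag{5}$$
In case (i), take a fine finite net $\{g_j^0\}$ of the compact set $\{G(w)_x\}$ and any $z_j\in L_0(g^0_j)$. Apply the induction hypothesis (ii), and use a partition of unity.

In case (ii), we also need a $\delta$-equilibrium $\sigma^*$ of $\sum\omega_jz_j$ with payoff within $\delta$ of $z$. Let $s_n$ and $f_n$ witness $z\in L_\nu(u)$. The set
$$\Gamma=\{(u_x,z'):x\in X,\ z'\in L_\nu(u_x)\}$$
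is totally bounded. Passing to convergent subsequences shows that the distance from $(u_x,f_n^{s_n}(x))$ to $\Gamma$ tends to zero uniformly in $x$. So, for a large $n$, there are finitely many $(g_j^0,z_j)\in\Gamma$ and a Borel index $j(x)$ such that
$$\|g^0_{j(x)}-u_x\|\le\delta/3,\qquad|z_{j(x)}-f_n^{s_n}(x)|\le\delta/3.$$
For large $n$, the first-level part $\sigma^*$ of $s_n$ is thus a $\delta$-equilibrium of $x\mapsto z_{j(x)}$, with payoff within $\delta$ of $z$.

Take finite partitions of unity $(\varphi_a)$ on $X_i$ with small supports. Let $\mu_a$ be the normalized measure $\varphi_a\sigma_i^*$, or a point mass in $\operatorname{supp}\varphi_a$ if that measure is zero. Put
$$k_i(x_i)=\sum_a\varphi_a(x_i)\mu_a,\qquad\omega_j(x)=\Big(\bigotimes_ik_i(x_i)\Big)\{x':j(x')=j\}.$$
These weights are continuous. Since $\int k_i\,d\sigma_i^*=\sigma_i^*$, the profile $\sigma^*$ is a $\delta$-equilibrium of $\sum\omega_jz_j$ with unchanged payoff. By induction choose $g_j$ with target $(z_j,\delta)$ within $\nu+\delta/3$ of $g_j^0$. If the supports are small enough, (5) holds.

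The rest is common to both cases. Let $\rho_0$ be a common radius for the $g_j$. Choose $\lambda<1/2$ so that $\|\sum_l\alpha_lg_l-g_j\|\le\rho_0/3$ for all $\alpha\in\Delta_J$ with $\alpha_j\ge1-\lambda$. Apply Lemma 3.1, in its second version in case (ii).

By the induction hypothesis (i), there is a continuous $\Theta:W\times X\to\mathcal U'$, with $\gamma$-robust values, within $\min\{\eta,\rho_0/3\}$ of $\sum\alpha_jg_j$. Set
$$G'(w)_x=\Theta(w,x)+y(x).$$
By (5), $\|G'-G\|\le\nu+(2N+2)\eta$.

Fix $w$ and define a scheme for $G'(w)$. On the first level use $\prod M_i$. After $x$, use the scheme of $g_j$ if $\alpha_j(w,x)\ge1-\lambda$. Otherwise use a scheme of $\Theta(w,x)$, chosen in a Borel way from a finite list. Let $\rho$ be smaller than $\rho'$, $\rho_0/3$ and a common radius of the problems $\Theta(w,x)$.

Let $f,D,s$ be as in Definition 4.1. Applying robustness to $f_x-y(x)$ gives the required conclusions at all nonempty histories. It also shows that $x\mapsto f^s(x)$ is $w$-admissible. Lemma 3.1(iii) gives the conclusions at the empty history. In case (ii), the value is within $(2N+3)\eta$ of $z$, by parts (i') and (ii) of the lemma. As $\eta$ can be arbitrarily small, the proof is complete. ■

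To make a $\gamma$-solution exact, we impose a fine $\gamma$ on actions outside a finite set. The fine is discontinuous, so it cannot be written into the payoffs. It is collected instead by the choice among several equilibria on a later level.

**Lemma 4.1.** *Let a level $X$ satisfy* (A). *Let $m\ge0$ be an integer, $0<\mu\le\gamma/14$ and $\rho>0$. There are a continuous $p:X\to R$ with $\|p\|\le2(m+1)\gamma$ and products $Y(k)$ of compact sets $Y_i(k)\subseteq X_i$, $0\le k\le m$, each satisfying* (A), *such that:*

(i) *$|p+k\gamma|\le14\mu$ on $Y(k)$;*

(ii) *for every $x_i\notin Y_i(k)$ there is $x_i'\in Y_i(k)$ within $\rho$ of $x_i$ such that*
$$p(x_i',x_{-i})\ge p(x_i,x_{-i})+\mu\quad\text{for all }x_{-i}\in Y_{-i}(k).$$

*Proof.* Let $X_1$ and $X_2$ have no isolated points. Choose continuous $c_i:X_i\to[0,m]$, $i=1,2$, taking each integer value on a $\rho$-dense set. Put $\lambda=2\mu/\gamma\le1/7$ and
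$$\pi(c)=\frac{c_1+c_2}2+|c_1-c_2|,\qquad p=-\gamma\big[\pi(c)+2\operatorname{dist}(c_1,Z)+2\operatorname{dist}(c_2,Z)\big].$$
Let $Y_i(k)$ be the closure of $\{|c_i-k|<\lambda\}$ for $i=1,2$, and let $Y_i(k)=X_i$ otherwise. The function $\pi$ is $3/2$-Lipschitz in each variable, which gives (i).

For (ii), by symmetry let $i=1$, and choose $x_1'$ with $c_1(x'_1)=k$. Let $k'$ be an integer nearest to $c_1=c_1(x_1)$, at distance $e$. Then
$$\pi(c_1,c_2)+2e\ge\pi(k',c_2)+e/2.$$
If $k'=k$, then $e\ge\lambda$. If $k'\ne k$, then $\pi(k',k)\ge\pi(k,k)+1/2$, whence $\pi(k',c_2)\ge\pi(k,c_2)+1/2-3\lambda$. In both cases $p$ increases by at least $\gamma\lambda/2=\mu$. ■

**Proposition 4.2.** *Let $z$ be the limit of the values of an asymptotically solving sequence for $u$, and let $0<\varepsilon\le1$. There is an open ball $O$, all of whose points are within $\varepsilon$ of $u$, with the following property. The problems in $O$ having a solution with value within $\varepsilon$ of $z$ fill $O$ if $T<\infty$, and form a residual subset of $O$ if $T=\infty$.*

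*Proof. Finitely many levels.* Put $\gamma=\varepsilon/(8T)$. By Proposition 4.1, choose a $\gamma$-robust $u'$ within $\varepsilon/2$ of $u$, with target $(z,\varepsilon/2)$, scheme $M$ and radius $\rho$. For $t<T$ choose finite $\rho$-dense sets $F_i^t\subseteq X^t_i$, with product $F^t$. For a history $h$, let $n(h)$ count its levels $t<T$ with $x^t\notin F^t$.

Apply Lemma 4.1 on level $T$, with $m=T-1$ and $\mu=\min\{\gamma/14,\rho/15\}$. Take the distance in part (ii) at most $\rho$, and so small that such a move changes $u'$ by at most $\mu/4$. Let $O$ be the open ball of radius $\mu/4$ about $u'+p$.

Let $g\in O$. For histories $h$ at level $T$, put
$$f(h,x)=\begin{cases}g(h,x)+\gamma n(h)&\text{if }x\in Y(n(h)),\\ u'(h,x)&\text{otherwise.}\end{cases}$$
Then $\|f-u'\|\le\rho$. Let $D_i(h)=P(F_i^t)$ on levels $t<T$, and $D_i(h)=P(Y_i(n(h)))$ on level $T$.

The sets $M_i(h)\cap D_i(h)$ are nonempty, compact and convex, and only finitely many of them occur. On level $T$ the relevant payoffs are continuous, and on the other levels the supports are finite. Backward induction with Borel selectors therefore gives a profile $s$ as in Definition 4.1.

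No new fines occur under $s$, so $g^s(h)=f^s(h)-\gamma n(h)$. On a level $t<T$, deviations within $F_i^t$ are unprofitable by robustness. Any other deviation gains at most $\gamma$ in $f$ and raises $n$ by one, so it is unprofitable in $g$.

On level $T$, deviations within $Y_i(n(h))$ are unprofitable by robustness. By Lemma 4.1(ii), any other action is worse than one of these, since $\mu-\mu/4-2\mu/4>0$. Hence $s$ solves $g$, and its value is within $\varepsilon/2$ of $z$.

*Infinitely many levels.* We construct levels $1=t_0<t_1<\cdots$. The $l$-th *block* consists of the levels $t_{l-1}\le t<t_l$. For each $l$ we choose $\gamma_l>0$, a radius $\rho_l$, and a problem $u_l$ depending only on the levels below $t_l$. We then apply Lemma 4.1 on level $t_l$, with
$$m=t_l-t_{l-1},\qquad\mu_l=\min\{\gamma_l/14,\rho_l/15\}.$$
This gives $p_l$ and sets $Y^l(k)$. Let $O_l$ be the open ball of radius $\mu_l/4$ about $u_l+p_l$.

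For $l=1$, take $\bar u$ depending only on the levels below some $t_1>1$, with $\|u-\bar u\|\le\varepsilon/4$. Truncate the given approximate solutions at $t_1$, using their continuation values as terminal payoffs. This shows that $z\in L_{\varepsilon/4}(\bar u)$. Choose a $\gamma_1$-robust $u_1$ within $3\varepsilon/8$ of $\bar u$, with target $(z,\varepsilon)$ and radius $\rho_1$. For small $\gamma_1$, the ball $O=O_1$ lies within $\varepsilon$ of $u$.

We now play the Banach-Mazur game in $O$. Suppose that the opponent chooses a nonempty open $U\subseteq O_{l-1}$. It contains a problem depending only on the levels below some $t_l\ge t_{l-1}+2$. Among problems of this form, consider the two requirements:

(a) for every history $h$ at level $t_{l-1}$ and every $k$, the block problem $u_l(h,\cdot)$, with first-level actions restricted to $Y^{l-1}(k)$, is $\gamma_l$-robust;

(b) for every history $h$ at level $t_{l-1}+1$, the remaining block problem $u_l(h,\cdot)$ is $\gamma_l$-robust.

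By Proposition 4.1(i) and Tietze's theorem, they hold on an open dense set. So we can choose $\gamma_l$ and $u_l$ with (a), (b) and $O_l\subseteq U$, where $\rho_l$ is a common radius. Our answer is $O_l$. It remains to solve an arbitrary $g\in\bigcap_lO_l$.

On the levels of block $l$, choose finite $\rho_l$-dense sets $F_i^t$. For $l\ge2$ and $t=t_{l-1}$, require also that $F^t_i\cap Y_i^{l-1}(k)$ be $\rho_l$-dense in $Y_i^{l-1}(k)$ for each $k$. Let $n_l(h)$ count the levels of $h$ in block $l$ with $x^t\notin F^t$. Put
$$D_i(h)=P\big(F_i^{t_l}\cap Y^l_i(n_l(h))\big)\ \text{ on level }t_l\ (l\ge1),\qquad D_i(h)=P(F_i^t)\ \text{ elsewhere}.$$
In block 1, let $M$ be the scheme of $u_1$. In block $l\ge2$, use the scheme from (a) with $k=n_{l-1}(h)$. If the first action of the block has fallen outside $Y^{l-1}(k)$, use the scheme from (b) instead.

We claim that there is a profile $s$ such that every $s(h)$ is an equilibrium of $g^s(h,\cdot)$ in $M(h)\cap D(h)$. Fix $h$, and consider the countable tree of its continuations through the sets $F^t$. The choices of elements of $M\cap D$ at all nodes form a compact convex product. Continuation payoffs are continuous on it, because $g$ is continuous. The fixed point theorem gives a choice that is in equilibrium at all nodes.

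The pairs consisting of $h$ and such a choice form a Borel set with nonempty compact sections. Take a Borel selector. At an arbitrary history, follow the choice selected for its initial part that ends with the last action outside the sets $F^t$. If there is no such action, use the empty history. This proves the claim.

For histories $h$ at level $t_l$, put $f(h)=g^s(h)+\gamma_ln_l(h)$. Since $g\in O_l$ and $s(h)$ is supported in $Y^l(n_l(h))$, we have $\|f-u_l\|\le\rho_l$. Apply robustness and the fine argument of the finite case to $f$. This excludes all profitable deviations in block $l$, except those on level $t_{l-1}$, $l\ge2$, that leave $Y_i^{l-1}(n_{l-1}(h))$.

On that level, $g^s(h,x)$ is within $\mu_{l-1}/4$ of $u_{l-1}(h)+p_{l-1}(x)$. So Lemma 4.1(ii) excludes the remaining deviations. Thus $s$ solves $g$, and the target of $u_1$ gives the required value. ■

**Theorem 4.1.** *Assume that every level satisfies* (A), *with $T\le\infty$.*

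(i) *There is a residual set $\mathcal R\subseteq\mathcal U$ of problems that are solvable and well-posed under perturbations.*

(ii) *If $T<\infty$, the solvable problems contain an open dense set. Moreover, $\mathcal R$ can be chosen so that, for $u\in\mathcal R$, $S(v)$ is nonempty for all $v$ near $u$ and tends to $S(u)$ in the Hausdorff distance as $v\to u$.*

*Proof.* Let $\Lambda(u)$ be the set of limits of outcomes of asymptotically solving sequences for $u$. It is nonempty and compact, and it contains $S(u)$.

Let $V$ range over a countable base of $P(H)$ that includes $P(H)$, and put $\mathcal E_V=\{v:S(v)\cap V\ne\emptyset\}$. If $T<\infty$, let $\mathcal O_V$ be the interior of $\mathcal E_V$. If $T=\infty$, let it be the union of the open sets in which $\mathcal E_V$ is residual. As $\mathcal U$ is separable, $\mathcal O_V\setminus\mathcal E_V$ is meager. We claim that
$$\Lambda(u)\cap V\ne\emptyset\ \Longrightarrow\ u\in\operatorname{cl}\mathcal O_V.\tag{6}$$

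Let $\zeta\in\Lambda(u)\cap V$. There are $\phi_1,\dots,\phi_k\in C(H)$ such that, for small $\varepsilon$, $V$ contains every measure whose $\phi_j$-integrals are all within $2\varepsilon$ of those of $\zeta$. Add $k$ players with singleton action sets and payoffs $\phi_j$. Apply Proposition 4.2 to $(u,\phi)$ and $z=\int(u,\phi)\,d\zeta$.

The resulting solutions have outcomes in $V$, and they remain solutions when the added players are removed. Project the ball $O$ to $\mathcal U$, using the Kuratowski-Ulam theorem if $T=\infty$. We get a ball in $\mathcal O_V$ within $\varepsilon$ of $u$. This proves (6).

Let $\mathcal R$ be the complement of the union of the sets $\mathcal O_V\setminus\mathcal E_V$ and the boundaries of the sets $\mathcal O_V$. It is residual. For $u\in\mathcal R$, (6) shows that $\Lambda(u)\cap V\ne\emptyset$ implies $u\in\mathcal O_V\cap\mathcal E_V$. Hence $\Lambda(u)=\operatorname{cl}S(u)$. As $P(H)$ is compact, this gives (i).

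Let $T<\infty$. By (6), the open set $\mathcal O_{P(H)}$ of solvable problems is dense. For $u\in\mathcal R$, cover $\Lambda(u)$ by finitely many small sets $V$ that meet it. For $v$ near $u$, $S(v)$ meets all of them. By (i), $S(v)$ also lies near $S(u)$. This proves (ii). ■

The next example shows that the first statement of (ii) fails for infinitely many levels.

**Example 4.1.** Let $T=\infty$, $N=4$ and $X_i^t=[-1,1]$. Approximate a given problem by one that depends only on the levels below some $m$. Add a small positive multiple of the payoffs of Example 2.1, played on levels $m$ and $m+1$, with the extra term $-(x_i^m)^2$ for players $i=3,4$. In any solution these two players choose $0$ on level $m$. Any subproblem starting there would then give a solution of Example 2.1. So the unsolvable problems are dense.

The last example of this section shows that the metric form of Definition 2.2 is needed.

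**Example 4.2.** With the action sets of Example 2.1, let $u_1=u_2=c$ and $u_3=u_4=cd$. Let $\|v-u\|<1/8$. After every history, the followers have a high equilibrium supported in $[1/2,1]^2$ and a low one supported in $[-1,-1/2]^2$.

Let each leader mix equally between $0$ and $1/n$. After these four histories, the followers play the high equilibrium of the history $(0,0)$ if $a=b$, and its low equilibrium otherwise. After all other histories they play a Borel choice of low equilibria. This sequence is asymptotically solving for $v$. In the limit outcome $a=b=0$, while $c$ and $d$ are dependent. No profile has this outcome. Thus, on an open set of problems, some asymptotically solving sequence has no limit point in the solution set.

## 5. SOLVABILITY UNDER WEAKER ASSUMPTIONS

Besides (A), consider the following conditions on a level.

**(B)** At most one action set has more than one point.

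**(C)** All action sets are finite.

**(D)** One action set has no isolated points and all the others are finite.

**Theorem 5.1.** *Let $T<\infty$. Assume that the first level satisfies one of* (A)-(D), *and that each level $1<t<T$ satisfies one of* (A)-(C). *Then the solvable problems form a residual subset of $\mathcal U$.*

*Proof.* Let $\mathcal U_t$ be the space of problems on the levels $t,\dots,T$. A *selection* on level $t$ consists of:

- an ample set $\mathcal G\subseteq\mathcal U_t$, invariant under addition of constant vectors;
- an usco $Q$ from $\mathcal G$ to $R^N$ with $Q(v+c)=Q(v)+c$;
- for each $z\in Q(v)$, a solution of $v$ with value $z$, jointly Borel in $v$, $z$ and the history.

On level $T$, take $\mathcal G=\mathcal U_T$ and all equilibrium payoffs.

Suppose that $(\mathcal G',Q')$ is a selection on level $t+1$. On the problems in $\mathcal G'$ that vanish at a fixed point, replace $Q'$ by a minimal usco contained in it. Extend it by adding constants.

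A minimal usco has the following standard property. If its values over an open set $O$ meet an open set $V$, then they lie in $V$ over some nonempty open subset of $O$. Otherwise, deleting $V$ from the values over $O$ would give a smaller usco. Consequently:

(P) If $z\in Q'(g)$ and $\varepsilon>0$, there is an open ball $O$ within $\varepsilon$ of $g$ such that $Q'(O\cap\mathcal G')$ lies within $\varepsilon$ of $z$.

Write $X=X^t$. The set $\mathcal G^0=\{v:v_x\in\mathcal G'\text{ for all }x\in X\}$ is ample. Let $q(g)$ be the lexicographic minimum of $Q'(g)$, and put $f_v(x)=q(v_x)$. This function is Borel in $(v,x)$. We construct a selection on level $t$ in cases (A)-(C), and then treat (D).

*Case* (A). Let $X_1$ and $X_2$ have no isolated points. Let $W_n$ be the convex hull of the first $n$ terms of a dense sequence in $\mathcal U_t$. Take the $\delta_n$ of Lemma 3.1 for
$$\eta_n=1/n,\qquad B_n=\max_{w\in W_n}\|w\|+2N+3.$$
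By (P), there are finitely many $g_j\in\mathcal G'$, values $z_j\in Q'(g_j)$ and $\xi_n\in(0,1]$ with two properties. First, $Q'$ stays within $\delta_n$ of $z_j$ on the $2\xi_n$-ball about $g_j$. Second, the open $\eta_n$-balls about the $g_j$ cover $\{w_x:w\in W_n,\,x\in X\}$, and each meets this set.

Let $\omega$ be a subordinate partition of unity. Choose $\lambda$ so that $\alpha_j\ge1-\lambda$ implies $\|\sum\alpha_lg_l-g_j\|\le\xi_n$. Apply the first version of Lemma 3.1 successively for $n=1,2,\dots$, with
$$\rho_n=2^{-n}\min\{1,\rho_1',\dots,\rho'_{n-1}\}.$$
We obtain sets $M_i^n$, functions $r_n$, numbers $\rho_n'$, and maps $\Phi_n:W_n\to\mathcal U_t$ given by
$$\Phi_n(w)_x=\sum_j\alpha_j(w,x)g_j+y(x).$$
They satisfy $\|\Phi_n(w)-w\|\le(2N+1)/n$.

Let $U_n$ be the open set of all $v$ such that $\|v-c-\Phi_n(w)\|<\xi_n$ for some $w\in W_n$ and $c\in R^N$. If also $v\in\mathcal G^0$, then $f_v-c$ is $w$-admissible.

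By a partition of unity, any continuous map from a compact metric space to $\mathcal U_t$ can be approximated by a map into $W_n$, for all large $n$. Composing with $\Phi_n$ shows that each $\bigcup_{n\ge k}U_n$ is ample. Hence so is
$$\mathcal G=\{v\in\mathcal G^0:I(v)\text{ is infinite}\},\qquad\text{where } I(v)=\{n:v\in U_n\}.$$

For every $k\geq1$, the set $\bigcap_{n>k}M_i^n$ is $2^{-k}\rho_k'$-dense. Indeed, start from any point and move successively to the centres given by Lemma 3.1(i), for $n=k+1,k+2,\dots$. The total displacement is at most $2^{-k}\rho'_k$. The displacement after step $n$ is at most $\rho_n'$, so the limit lies in $M_i^n$. The same argument shows that
$$M_i(v)=\bigcap_{n\in I(v)}M_i^n$$
is nonempty.

Next, let $v^l\to v$ in $\mathcal G$ and $\sigma^l\to\sigma$. Suppose that $\sigma_1^l\in M_1(v^l)$ for all $l$, or that $\sigma_2^l\in M_2(v^l)$ for all $l$. Then
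$$f_{v^l}(\sigma^l)\to f_v(\sigma).\tag{7}$$
To see this, fix $n\in I(v)$. The same $w$ and $c$ serve for $v$ and for $v^l$ with $l$ large. By Lemma 3.1(ii) and the continuity of $r_n$, the upper limit of the difference in (7) is at most $2/n$. Since $I(v)$ is infinite, (7) follows.

In particular, $f_v$ is continuous on $\prod M_i(v)$ and has an equilibrium $\sigma$ there. Apply Lemma 3.1(iii) to the elements $n$ of $I(v)$ in increasing order, with
$$D_i=\bigcap_{k\in I(v),\,k>n}M_i^k.$$
It shows that $\sigma$ is an equilibrium in each of these products. The union of these sets $D_i$ is dense in $P(X_i)$. By (7), $\sigma$ is an unrestricted equilibrium of $f_v$.

Again by (7), the unrestricted equilibria of $f_v$ that lie in $\prod M_i(v)$ form an usco on $\mathcal G$, and so do their payoffs $Q(v)$. Given $(v,z)$, choose such an equilibrium with payoff $z$ in a Borel way. After $x$, continue with the solution attached to $(v_x,q(v_x))$. This is a selection.

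*Case* (B). Let $i$ be the moving player, and put his coordinate first in the definition of $q$. Then $q_i$ is lower semicontinuous. On $\mathcal G=\mathcal G^0$ set
$$Q(v)=\Big\{z\in\bigcup_xQ'(v_x):z_i\ge q_i(v_{x'})\text{ for all }x'\Big\}.$$
This is an usco. It is nonempty because $z_i$ attains its maximum on the compact union. Player $i$ plays a Borel choice of $x$ with $z\in Q'(v_x)$. The continuation has value $z$ after $x$, and value $q(v_{x'})$ after $x'\ne x$.

*Case* (C). On $\mathcal G=\mathcal G^0$, let $Q(v)$ consist of the equilibrium payoffs of all finite games $f$ with $f(x)\in Q'(v_x)$. The pairs formed by such an $f$ and one of its equilibria form an usco. Borel selectors give a selection.

By backward induction, it remains to treat a first level of type (D).

*Case* (D), $t=1$. Let $X_1$ have no isolated points, and let $Y$ be the finite product of the other action sets. Regard $v$ as a map $X_1\to\mathcal U_2^Y$. For $g\in(\mathcal G')^Y$, put $\hat Q(g)=\prod_{b\in Y}Q'(g_b)$.

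Let $\mathcal O_\varepsilon$ consist of the $v\in\mathcal G^0$ with the following property. Whenever $\operatorname{diam}\hat Q(v(a))\ge\varepsilon$ and $\pi\in\hat Q(v(a))$, there is $a'\in X_1$ such that
$$\pi_1'(b)>\pi_1(b)\quad\text{for all }b\in Y\text{ and }\pi'\in\hat Q(v(a')).$$
By compactness and upper semicontinuity, $\mathcal O_\varepsilon$ is open in $\mathcal G^0$.

To prove density, cover $v(X_1)$ by finitely many open $\eta$-balls $O_k$ that meet it. The values of $\hat Q$ over $O_k$ are bounded. By (P), there are finitely many open balls $O_{kl}\subseteq O_k$ with two properties. The values of $\hat Q$ over each $O_{kl}$ form a set of diameter less than $\varepsilon$. Each value over $O_k$ is within $\eta/2$ of all values over some $O_{kl}$.

Choose distinct points $a_{kl}\in v^{-1}(O_k)$. Use convex interpolation in disjoint small neighborhoods to move $v(a_{kl})$ into $O_{kl}$. This changes $v$ by at most $2\eta$ and keeps its image in $\bigcup O_k$. A further small change returns it to $\mathcal G^0$ and preserves these open conditions.

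Finally, add $\eta\varphi(a)$ to the payoff of player 1. Here $\varphi:X_1\to[0,1]$ is continuous, equals $1$ at the $a_{kl}$, and vanishes outside $v^{-1}(\bigcup O_{kl})$. The resulting problem belongs to $\mathcal O_\varepsilon$.

Thus $\bigcap_n\mathcal O_{1/n}$ is residual. For $v$ in this set, consider the continuous game in which player 1 chooses a point of the compact set $\{(a,\pi):\pi\in\hat Q(v(a))\}$, the others choose $b$, and the payoff is $\pi(b)$. This game has an equilibrium. Every pair with $\operatorname{diam}\hat Q(v(a))>0$ is strictly dominated, so such pairs are not used. Projecting the strategy of player 1 to $X_1$ therefore gives an equilibrium of $f_v$, and hence a solution of $v$. ■

**Corollary 5.1.** *A generic problem is solvable in each of the following cases.*

(i) *$T<\infty$ and all action sets are connected, for instance convex.*

(ii) *$T=2$ and each action set on the first level is finite or has no isolated points.*

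*Proof.* A connected action set is a singleton or has no isolated points. So in (i) every level satisfies (A) or (B). In (ii) the first level satisfies (A), (C) or (D). ■

We finish with vector criteria, in the weak sense of [2]. Let player $i$ have payoffs in $R^{m_i}$, ordered by a solid pointed closed convex cone $C_i$. A profile is a *weak solution* if, after no history, can a player increase his expected payoff by an element of $\operatorname{int}C_i$.

**Corollary 5.2.** *Under the assumptions of Theorem 4.1 or Theorem 5.1, the problems with a weak solution are residual in $C(H,\prod R^{m_i})$. If $T<\infty$ and every level satisfies* (A), *they contain an open dense set.*

*Proof.* Choose a nonzero $\xi_i$ in the dual cone of each $C_i$. Every solution of the problem $(\xi_i\circ u_i)_i$ is a weak solution of $u$. The map $u\mapsto(\xi_i\circ u_i)_i$ is a continuous linear surjection onto $\mathcal U$, so it is open. Hence preimages of open dense sets are open and dense. ■

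**Remark 5.1.**

(i) The results also apply to moving constraints that are convex bodies in Euclidean spaces and depend continuously on the history. Radial maps from the centroids identify such bodies with fixed balls, continuously in the history.

(ii) Theorem 5.1 does not cover arbitrary compact action sets. In particular, we do not know whether (D) can be allowed on intermediate levels. Well-posedness is proved here only when (A) holds on every level.
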